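# Optimal antithetic pairs and the value of look-ahead in the simulation of reaction networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the pathwise mean-square error of a mean estimator can be reduced by coupling two sample paths of a reaction network, and how far ahead the coupling must look. The network is classically scaled with volume $V$ on a fixed time interval. Its rates may be nonlinear, but are smooth and positive along the fluid limit, and its fourth moments are polynomially bounded in $V$. It is simulated exactly ($\tau=0$) or by tau-leaping with step $\tau$. As $n=\min(V,1/\tau)\to\infty$, the least error over all couplings is $(\Gamma+o(1))\log n$, where $\Gamma$ is explicit in the second and third moments of the jumps. If $\Gamma>0$, look-ahead time $h$ forces an error of order at least $\min(n,h^{-1/2})$, once this quantity is large. For $\Gamma>0$ and $V\to\infty$ at a fixed small step, we find the optimal order. It is $1/\tau$ without look-ahead, and $h^{-1/2}+\log(1/\tau)$ for every $h\ge6\tau$.

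*Keywords:* Antithetic sampling; Tau-leaping; Reaction networks; Optimal coupling; Look-ahead

## 1. Introduction

The aim of this work is to find the limits of antithetic sampling for the mean trajectory of a reaction network. Maginnis, West and Dullerud [1] drive one tau-leaping path with uniform variates $U$ and its partner with $1-U$. We call this the *stepwise pair*. They motivate it by its optimality for two scalar variables [2]. They also observe numerically that its pathwise mean-square error (MSE) levels off as the volume $V$ grows, while that of independent paths grows linearly. For whole paths, however, each step of the partner could also use later steps of the first path. We ask what the best pair achieves, and how far ahead it has to look.

Our results concern classically scaled networks with smooth positive rates and a mild moment bound (Assumption A). Theorem 8 shows that the least MSE over all pairs is
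$$(\Gamma+o(1))\log\min(V,1/\tau),$$
with $\Gamma$ given by (2). It covers the exact chain and all joint limits $V\to\infty$, $\tau\to0$. When $\Gamma>0$ and $\tau$ is small, Corollary 1 gives the height of the best large-volume plateau:

| Look-ahead time | Order of the least MSE as $V\to\infty$ |
|---|---|
| $h=0$ | $1/\tau$, attained by the stepwise pair |
| $h\ge6\tau$ | $h^{-1/2}+\log(1/\tau)$ |

Thus six steps of look-ahead already reduce the order of the error to its square root.

The obstruction is skewness. Reflection cancels the Gaussian part of Poisson noise but not its third moment, which leaves an error of order one at every time scale. Without look-ahead, these errors accumulate over steps. With unlimited look-ahead, they need only accumulate over scales.

Earlier work mostly analyzes particular schemes. The analysis in [1] proves dominance over independent sampling in certain affine cases. Antithetic Poisson endpoints and bridges are developed in [3,4], and quasi-Monte Carlo tau-leaping in [5,6]. Optimization within Markovian couplings is studied, for other objectives, in [7,8]. For the exact chain, reflecting the Gaussian process in Kurtz's strong approximation [9] gives a pair with MSE $O(\log^2V)$. We know of no better published bound, and of no published lower bound covering all pairs.

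Several of our tools are borrowed. The multiscale coupling follows Komlós, Major and Tusnády [10]. Quadratic Cornish–Fisher corrections to normal couplings in fixed dimension appear in Rio [11], Davie [12] and Bonis [13]. Extracting a logarithmic constant from a linearized transport problem parallels Ambrosio, Stra and Trevisan [14]. Our look-ahead condition is the delayed bicausality of adapted transport [15], and carrying rounding errors forward is the idea behind sigma–delta quantization.

Section 2 defines the problem and Section 3 constructs pairs with look-ahead. Section 4 bounds the error under limited look-ahead, and Section 5 solves the unrestricted problem. Section 6 treats a gene expression system.

## 2. Motivation and definitions

### 2.1. Lattice Markov chains

Let $\underline t=\tau\lfloor t/\tau\rfloor$, with $\underline t=t$ if $\tau=0$. Given jump vectors $\nu^i\in\mathbb Z^D$, rates $a^i\ge0$ and independent unit Poisson processes $Y^i$, let
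$$X(t)=X(0)+\sum_{i=1}^I\nu^iY^i(\Lambda^i(\underline t)),\qquad \Lambda^i(t)=V\int_0^ta^i(X(s)/V)\,ds. \tag{1}$$
This is the exact chain for $\tau=0$ and tau-leaping for $\tau>0$. Put $n=\min(V,1/\tau)$ and $b=\sum_i\nu^ia^i$.

**Assumption A.** The initial state is deterministic, with $X(0)=Vx_0+O(1)$. The equation $\dot x=b(x)$, $x(0)=x_0$, has a solution on $[0,T]$, near which every $a^i$ is $C^2$ and strictly positive. Finally, $\sup_{t\le T}\mathbb E|X(t)|^4$ is bounded by a polynomial in $V$, uniformly in $\tau$.

For $\alpha\in(0,\infty)^I$, let $(e_p)$ be an orthonormal eigenbasis of $\sum_i\alpha^i\nu^i\nu^{i\top}$ on the span of the $\nu^i$, with eigenvalues $\sigma_p>0$. Put $\kappa_{pqr}=\sum_i\alpha^i(e_p\cdot\nu^i)(e_q\cdot\nu^i)(e_r\cdot\nu^i)$ and
$$\gamma(\alpha)=\frac1{12\pi}\sum_{p,q,r}\frac{\kappa_{pqr}^2}{\sqrt{\sigma_p\sigma_q\sigma_r(\sigma_p+\sigma_q+\sigma_r)}},\qquad \Gamma=\int_0^T\gamma(a(x(t)))\,dt. \tag{2}$$
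The function $\gamma$ is continuous and does not depend on the choice of eigenbasis.

### 2.2. Error quantification and look-ahead

Write $\|Z\|^2=\mathbb E\int_0^T|Z(t)|^2dt$ for processes, $\|\cdot\|_p$ for $L^p$ norms of random variables, and $\bar X=X-\mathbb EX$. A *pair* is any coupling $(X^{(1)},X^{(2)})$ of two copies of (1). Its average is unbiased for $\mathbb EX$, with error
$$\mathrm{MSE}=\tfrac14\|S\|^2,\qquad S=\bar X^{(1)}+\bar X^{(2)}.$$
For $\tau>0$ this is the pathwise MSE of [1], with each step weighted by its duration.

A pair has *look-ahead $h$* if, for all $t$ and $\{r,r'\}=\{1,2\}$, the path $X^{(r')}|_{[0,t]}$ is conditionally independent of $X^{(r)}$ given $X^{(r)}|_{[0,t+h]}$. The stepwise pair has look-ahead $0$, and $h\ge T$ is no restriction. Let $\mathcal E(V,\tau,h)$ be the infimum of the MSE over pairs with look-ahead $h$.

### 2.3. Linearization

Throughout, $V$ is large and $\tau$ is small. Constants $c,C>0$ depend only on the data in Assumption A unless subscripted.

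We may assume that the $a^i$ are globally bounded above and away from zero, with bounded first and second derivatives. To see this, modify them outside a tube around the curve $x$. By (3) below, the modified path leaves the tube with probability $O(V^{-p})$ for every $p$. A pair for either system becomes a pair for the other if each path is continued with fresh randomness after its exit. This preserves look-ahead and, by the moment assumption, changes $\|S\|$ by $o(1)$.

Let $x_\tau(t)=x_0+\int_0^{\underline t}b(x_\tau(s))ds$ and $\alpha^i(t)=a^i(x_\tau(t))$. Then $x_\tau-x=O(\tau)$ and $|\alpha(t)-\alpha(s)|\le C(|t-s|+\tau)$. With $\tilde Y(s)=Y(s)-s$, the process
$$M(t)=\sum_i\nu^i\tilde Y^i(\Lambda^i(\underline t))=X(t)-X(0)-V\int_0^{\underline t}b(X(s)/V)\,ds$$
is a martingale. The Burkholder and Gronwall inequalities give, on any fixed time interval,
$$\big\|\sup_t|X(t)-Vx_\tau(t)|\big\|_p\le C_p\sqrt V. \tag{3}$$
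Put $\mathcal Jf(t)=\int_0^{\underline t}\nabla b(x_\tau(s))f(s)\,ds$. Taylor's formula and (3) give
$$(1-\mathcal J)\bar X=M+O(1), \tag{4}$$
where $O(1)$ is in $L^2$, uniformly in $t$. Moreover $(1-\mathcal J)^{-1}=1+\mathcal J'$, where $\mathcal J'$ has a uniformly bounded kernel. In particular, $1+\|S\|$ and $1+\|M^{(1)}+M^{(2)}\|$ are comparable.

## 3. Constructing antithetic sample paths with look-ahead

In this section $\tau>0$ is fixed and $V\to\infty$. Each operation is applied to every channel, and we omit the channel index. We simulate finitely many steps, going slightly beyond $T$ when convenient.

Let $H_\lambda$ be the increasing map that carries the standard normal law to that of $\mathrm{Pois}(\lambda)$ plus an independent $\mathrm{Unif}(-\frac12,\frac12)$ variable. Inverse-CDF simulation with iid standard normal inputs $g_k$ can be written as
$$H_{\lambda_k}(g_k)=P_k+U_k.$$
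Here $P_k$ is the number of firings in step $k$, $\lambda_k$ is its conditional mean, and the rounding remainder $U_k$ is uniform. Put $\beta_k=\sqrt{\tau\alpha((k-1)\tau)}$. By (3), $\|\sqrt{\lambda_k}-\sqrt V\beta_k\|_2^2\le C\tau$.

The classical Cornish–Fisher expansion and local limit theorem give, locally uniformly in $y$ as $\lambda\to\infty$,
$$H_\lambda(y)=\lambda+\sqrt\lambda\,y+\tfrac16(y^2-1)+o(1),\qquad H_\lambda'(y)\sim\sqrt\lambda. \tag{5}$$
The transport Berry–Esseen bound [16, Theorem 1.1] gives, for standard normal $g$,
$$\sup_\lambda\|H_\lambda(g)-\lambda-\sqrt\lambda\,g\|_4<\infty. \tag{6}$$
Hence the expansion in (5) also holds in $L^2$.

A *map of delay $d$* is a bijection of input arrays, modulo null sets, with two properties. It preserves the Gaussian law. For both the map and its inverse, the first $k$ output steps depend only on the first $k+d$ input steps. Delays add under composition. Inputs related by such a map produce a pair with look-ahead $d\tau$.

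### 3.1. Carrying the rounding error

**Lemma 1.** *There is a map $\mathcal C$ of delay $2$ such that $z=\mathcal Cg$ satisfies, for all $k\le T/\tau$,*
$$\limsup_{V\to\infty}\Big\|\sum_{l\le k}\Big(P_l-\lambda_l-\sqrt V\beta_lz_l-\tfrac16(z_l^2-1)\Big)\Big\|_2\le C.$$

**Proof.** We first define a map of points $(y,y')\in\mathbb R^2$, with parameters $\lambda$, $|s|\le\frac12$ and $\epsilon$. Cut $\mathbb R$ into the intervals on which $H_\lambda+s$ has a fixed nearest integer. Describe $y$ by its interval and its relative position $u\in(-\frac12,\frac12)$ there, measured by Gaussian mass. Keeping the interval fixed, run
$$\dot u=\tfrac12y'(\tfrac14-u^2),\qquad \dot y'=-u$$
for time $\epsilon$. This flow is complete and preserves $e^{-y'^2/2}du\,dy'$. So the map is a Gaussian-preserving bijection.

Let $\lambda$ be of order $V$ and $\epsilon$ of order $V^{-1/2}$, and write $o_P$ for smallness in probability. By (5), $u$ is within $o_P(1)$ of the rounding remainder of $H_\lambda(y)+s$. Also $y$ moves by $o_P(V^{-1/2})$, and $y'$ moves by $-\epsilon u+o_P(V^{-1/2})$. Both displacements, multiplied by $\sqrt V$, are bounded in $L^4$. For $y$ this follows from (6), because its old and new values are standard normal and $H_\lambda$ changes by at most one.

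Apply this map to $(g_k,g_{k+1})$ for every odd $k$, with parameters $(\lambda_k,0,1/(\sqrt V\beta_{k+1}))$. These depend only on earlier inputs, so the result $\hat g$ is obtained with delay $1$. By (5),
$$H_{\lambda_k}(\hat g_k)=P_k+U_k-U_{k-1}1_{\{k\text{ even}\}}+o_P(1).$$

We next recover the path from $\hat g$. Recursively, let $\hat\lambda_k$ be the mean determined by the counts $\hat P_l$, $l<k$. Put $\hat s_k=\hat U_{k-1}1_{\{k\text{ even}\}}$, and split $H_{\hat\lambda_k}(\hat g_k)+\hat s_k$ into its nearest integer $\hat P_k$ and remainder $\hat U_k$. Since $U_k$ is uniform, induction gives $\mathbb P(\hat P_k=P_k)\to1$ and $\hat U_k=U_k+o_P(1)$.

Now apply the planar map to $(\hat g_k,\hat g_{k+1})$ for every even $k$, with parameters $(\hat\lambda_k,\hat s_k,1/(\sqrt V\beta_{k+1}))$. This also has delay $1$. With $U_0=0$, the output $z$ satisfies
$$\sqrt V\beta_k(g_k-z_k)-U_{k-1}\to0$$
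in probability, hence in $L^2$. Therefore, in $L^2$,
$$P_k-\lambda_k=\sqrt V\beta_kz_k+\tfrac16(z_k^2-1)+(U_{k-1}-U_k)+(\sqrt{\lambda_k}-\sqrt V\beta_k)g_k+o(1).$$
The remainders telescope. The terms $(\sqrt{\lambda_k}-\sqrt V\beta_k)g_k$ are martingale differences of variance $O(\tau)$. □

### 3.2. Moving the skewness

Let $\Omega(z)$ be an antisymmetric matrix depending linearly on $z$, and let $\bar v=\mathbb E[\Omega(g)g]$. The centered field $v(z)=\Omega(z)z-\bar v$ satisfies
$$\operatorname{div}v=-\bar v\cdot z=z\cdot v.$$
Its flow therefore preserves the Gaussian law. The flow is complete, since $|z|$ grows at most linearly along it.

Let $6\tau\le h\le1$, and group the steps into *cells* of $q=\lfloor h/(6\tau)\rfloor$ steps. For a set $B$ of steps, put
$$b_B=|\beta1_B|,\qquad e_B=\beta1_B/b_B,\qquad z_B=e_B\cdot z.$$
For the $j$th cell, denote these by $b_j,e_j,y_j$. Bisect each cell repeatedly, as evenly as possible, down to single steps. If $B$ has halves $B',B''$, let $f_B$ be a unit vector in the span of $e_{B'},e_{B''}$ orthogonal to $e_B$, and put $d_B=f_B\cdot z$. Finally let $\rho=1-\sqrt h$, $u_0=0$ and $u_j=\rho u_{j-1}+y_j$. The fields
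$$v_B=\frac{d_B}{b_B}(d_Be_B-z_Bf_B),\qquad w_j=\frac{u_j}{b_j}(y_je_{j+1}-y_{j+1}e_j)$$
have the form $\Omega(z)z$. Informally, the $w_j$ shift the partner's clock by a small amount proportional to the mean-reverting sequence $u_j$.

Let $\mathcal S$ be the flow of the centered field $\sum_Bv_B+\sum_{j\text{ odd}}w_j$, followed by that of the centered field $\sum_{j\text{ even}}w_j$, each for time $1/(3\sqrt V)$. Each field is block triangular with blocks of at most $2q$ steps. So $\mathcal S$ has delay $4q-2$.

> **Algorithm 1.** Antithetic paths with look-ahead $h$.
>
> 1. Sample an iid standard normal array $g^{(1)}$.
> 2. Set $g^{(2)}=\mathcal C^{-1}(-\mathcal S\mathcal Cg^{(1)})$.
> 3. For $r=1,2$, run inverse-CDF tau-leaping with inputs $g^{(r)}$.

The total delay is $4q+2\le6q\le h/\tau$. Both paths have exactly the tau-leaping law.

## 4. Analytical results for limited look-ahead

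**Theorem 2.** *Under Assumption A, fix a sufficiently small $\tau>0$. The stepwise pair satisfies $\limsup_{V\to\infty}\mathrm{MSE}\le C/\tau$. For $6\tau\le h\le1$, Algorithm 1 satisfies*
$$\limsup_{V\to\infty}\mathrm{MSE}\le C\big(h^{-1/2}+\log(1/\tau)\big).$$

**Proof.** For the stepwise pair, $g^{(2)}=-g^{(1)}$ and $M^{(1)}+M^{(2)}$ is a martingale. Its increments have bounded variance by (3) and (6). The first claim follows from (4).

For Algorithm 1, let $v=\sum_Bv_B+\sum_jw_j$. By dominated convergence, $3\sqrt V(\mathcal Sz-z)\to v-\mathbb Ev$ in $L^2$. Apply Lemma 1 to both paths. By (4), it suffices to bound the variance of
$$\sum_{k\in\Pi}z_k^2-\beta1_\Pi\cdot v \tag{7}$$
for each initial segment $\Pi$ of steps. Suppose that $\Pi$ contains exactly $J$ complete cells.

If $B\subset\Pi$, then $\beta1_\Pi\cdot v_B=d_B^2=z_{B'}^2+z_{B''}^2-z_B^2$. Subtracting the contributions of all the $v_B$ therefore leaves $\sum_{j\le J}y_j^2$, plus one term for each $B$ that is cut by the end of $\Pi$. That term is a quadratic form in $(z_{B'},z_{B''})$ with bounded coefficients. The cut sets are nested, and there are $O(\log(1/\tau))$ of them. Their variables at depths $l,l'$ have correlations $O(2^{-|l-l'|/2})$, so the forms have covariances $O(2^{-|l-l'|})$. Their sum has variance $O(\log(1/\tau))$.

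Put $r_j=b_{j+1}/b_j=1+O(h)$. For $j<J$ we have $\beta1_\Pi\cdot w_j=u_j(r_jy_j-y_{j+1})$. For $J\ge1$, summation by parts gives
$$\sum_{j<J}\big[y_j^2-u_j(r_jy_j-y_{j+1})\big]=\sum_{j<J}\big[(1-r_j)y_j^2+(1-\rho r_j)u_{j-1}y_j\big]+u_{J-1}y_J.$$
Here $\mathbb Eu_j^2\le h^{-1/2}$ and $1-\rho r_j=O(\sqrt h)$. After centering, the sum on the right consists of $O(1/h)$ martingale differences of variance $O(\sqrt h)$. The remaining parts of (7) are $u_{J-1}y_J$, $y_J^2$ and the contributions of $w_J$ and $w_{J+1}$. Each has variance $O(h^{-1/2})$. □

The next result shows that the exponent $1/2$ cannot be improved. It holds at finite volume and includes the exact chain.

**Theorem 3.** *Suppose Assumption A holds and $\Gamma>0$. There are $c,n_0>0$ such that*
$$\mathcal E(V,\tau,h)\ge c\min(n,h^{-1/2})$$
*whenever the minimum is at least $n_0$. The values $h=0$ and $\tau=0$ are allowed.*

**Proof.** Since $\Gamma>0$, there are a unit vector $e$ and a compact interval $J\subset(0,T)$ near which $\sum_ia^i(x(t))(e\cdot\nu^i)^3\ge c$. Put $\ell=\max(\sqrt h,4/n)$, which is small when $n_0$ is large. For $u\in J$, let
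$$\phi_u(t)=(1-|t-u|/\ell)_+,\qquad \zeta=\int\phi_u\,d(e\cdot M).$$

Write $\zeta=\sum_i\int f_i(t)\,d\tilde Y^i(\Lambda^i(t))$, where $f_i(t)=(e\cdot\nu^i)\phi_u(\underline t+\tau)$, and let $\zeta_t$ be the running integral. Itô's formula gives
$$\mathbb E\zeta^3=V\sum_i\int\mathbb E\big[a^i(X(t)/V)(f_i^3+3\zeta_tf_i^2)\big]dt.$$
The cubic terms contribute at least $cV\ell$. In the other terms we may subtract $\alpha^i(t)$ from the rate, since $\mathbb E\zeta_t=0$. By (3) they contribute $O(V\ell^{3/2})$. Thus $\mathbb E\zeta^3\ge cV\ell$, while Burkholder's inequality gives $\mathbb E\zeta^4\le C(V\ell)^2$. From $y^3+z^3=(y+z)(y^2-yz+z^2)$ and Cauchy–Schwarz, every pair satisfies
$$\mathbb E(\zeta^{(1)}+\zeta^{(2)})^2\ge c. \tag{8}$$

Let $N=e\cdot(M^{(1)}+M^{(2)})$ and $G(s)=\mathbb E[N(s)N(s+h)]$. Look-ahead $h$ and the martingale property give $\mathbb E[N(s)N(t)]=G(s)$ for $t\ge s+h$. So on $[0,T-h]^2$,
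$$\mathbb E[N(s)N(t)]=G(s\wedge t)+R(s,t),$$
where $R$ vanishes for $|t-s|\ge h$. By Cauchy–Schwarz, $\int|G|\le\|N\|^2$ and $\iint|R|\le Ch\|N\|^2$. Since $\zeta^{(1)}+\zeta^{(2)}=-\int\phi_u'N$, inequality (8) implies
$$c\le-\int(\phi_u^2)'(s)G(s)\,ds+\iint|\phi_u'(s)\phi_u'(t)R(s,t)|\,ds\,dt.$$

Average over $u$ with a smooth probability density $\chi$ supported in $J$. Integration by parts gives $\int\chi(u)(\phi_u^2)'(s)du=\int\chi'(u)\phi_u^2(s)du=O(\ell)$. Also $\int\chi(u)|\phi_u'(s)\phi_u'(t)|du=O(1/\ell)$. Hence
$$c\le C(\ell+h/\ell)\|N\|^2\le2C\ell\|N\|^2,$$
and (4) completes the proof. □

## 5. Analytical results for unrestricted pairs

We use Talagrand's inequality in the following form [17]. If a law $\mu$ has density $e^{-\varphi}$ on a convex set and $\nabla^2\varphi\succeq c$, then any law $\mu'$ can be coupled to $\mu$ with mean-square distance at most $(2/c)\mathrm{KL}(\mu'\,|\,\mu)$. Couplings that share a marginal are glued by conditional independence.

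### 5.1. Removing the state dependence

Let $\Lambda_0^i(t)=V\int_0^t\alpha^i$ and $L(t)=\sum_i\nu^i\tilde Y_0^i(\Lambda_0^i(\underline t))$, for independent unit Poisson processes $Y_0^i$.

**Lemma 4.** *There is a coupling with $\sup_{t\le T}\|M(t)-L(t)\|_2\le C$.*

**Proof.** Let $G_r$ be the Gamma$(r)$ quantile of a single uniform variable. We first show that, for integers $m/2\le r\le2m$,
$$\|(G_r-r)-(G_m-m)\|_2\le C|r-m|/\sqrt m. \tag{9}$$
Put $G'=(1+1/r)G_r$. With $\psi$ the digamma function, the relative entropy of $G_{r+1}$ with respect to $G'$ is
$$\psi(r+1)-\log r+r\log(1+1/r)-1=O(r^{-2}).$$
The law of $\sqrt{G'}$ satisfies Talagrand's inequality with $c=1$, and the quantile coupling is optimal on the line. So $\|\sqrt{G_{r+1}}-\sqrt{G'}\|_2\le C/r$. Both square roots are $O(\sqrt r)$ outside an exponentially unlikely event, so $\|G_{r+1}-G'\|_2\le C/\sqrt r$. Since $\|G'-G_r-1\|_2=r^{-1/2}$, summing over $r$ gives (9).

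Given further iid uniforms $U_1,U_2,\dots$, a *batch of size $r$* is an interval of length $G_r$ with points at $G_rU_1,\dots,G_rU_{r-1},G_r$. Its spacings are iid exponential. Give each channel its own iid sequence of batch inputs, and put $m=\lceil\sqrt V\rceil$. Build $Y_0$ by concatenating batches of size $m$.

Build $Y$ from the same inputs while solving (1). Let $\Delta=\Lambda-\Lambda_0$, and let $t_{k-1}$ be the time at which $\Lambda$ reaches the end of batch $k-1$. At that time choose the next size $r_k$ so that
$$r_1+\dots+r_k=km+\lfloor\Delta(t_{k-1})\rfloor,$$
truncating $r_k$ to the integers in $[m/2,2m]$ if necessary. Each size is fixed before that batch's inputs are read. Hence all spacings are iid exponential, and $X$ has the correct law.

Take $k_*=C_0m$ for a large integer constant $C_0$. Put $\vartheta=1+V^{-1/2}\sup|\Delta'|$, with the supremum over all channels and a sufficiently long fixed time interval. By (3), $\vartheta$ has bounded moments. Outside an event of probability $O(V^{-p})$ for every $p$, the first $k_*$ batches have lengths in $[m/4,4m]$ and $\vartheta\le V^{1/4}$. The exceptional event is negligible by Cauchy–Schwarz.

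On the good event these batches cover $[0,T]$, and each lasts for time $O(V^{-1/2})$. So $\Delta$ changes by $O(\vartheta)$ during a batch, no truncation occurs, and $|r_k-m|\le C\vartheta$.

Let $s_k,s_k^0$ be the batch endpoints of $Y,Y_0$. Then $Z_k=\tilde Y(s_k)-\tilde Y_0(s_k^0)$ is a martingale, with increments of variance $O(1/m)$ by (9). By Doob's inequality, $Z^*=\vartheta+\max_{k\le k_*}|Z_k|$ is bounded in $L^2$.

Fix $t$, and let $s'$ be the point with the same batch number and relative position for $Y_0$ as $\Lambda(t)$ has for $Y$. Since $s_k-s_k^0=\sum_{l\le k}(r_l-m)-Z_k$, on the good event
$$Y(\Lambda(t))-Y_0(s')=\Delta(t)+O(\vartheta),\qquad \Lambda(t)-s'=\Delta(t)+O(Z^*).$$
Thus $\tilde Y(\Lambda(t))-\tilde Y_0(s')$ and $s'-\Lambda_0(t)$ are both $O(Z^*)$. Finally, for deterministic $s$, the variable $\sup_{s'}(|\tilde Y_0(s')-\tilde Y_0(s)|-|s'-s|)$ has exponential tails, uniformly in $s$. Take $s=\Lambda_0(t)$. □

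### 5.2. The constant

In the next three lemmas, $\alpha$ ranges over a compact subset of $(0,\infty)^I$, and all estimates are uniform in it. For $1\le k<K$ put
$$\varphi_k(j)=\sqrt{\tfrac2K}\cos\tfrac{\pi k(j-1/2)}K,\qquad \psi_k(j)=\sqrt{\tfrac2K}\sin\tfrac{\pi kj}K,\qquad \mu_k=4\sin^2\tfrac{\pi k}{2K}.$$
The $\varphi_k$ are an orthonormal basis of the zero-sum vectors in $\mathbb R^K$. They are eigenvectors of the discrete Neumann Laplacian, with eigenvalues $-\mu_k$. Their partial sums are $\psi_k/\sqrt{\mu_k}$, and the $\psi_k$ are orthonormal.

For $\mathbf p=(p,k_1)$, $\mathbf q=(q,k_2)$, $\mathbf r=(r,k_3)$, define $\omega_{\mathbf p}=\mu_{k_1}/\sigma_p$, $\omega_{\mathbf{pqr}}=\omega_{\mathbf p}+\omega_{\mathbf q}+\omega_{\mathbf r}$ and
$$\Theta_{\mathbf{pqr}}=\frac{\kappa_{pqr}}{\sqrt{\sigma_p\sigma_q\sigma_r}}\sum_{j=1}^K\varphi_{k_1}(j)\varphi_{k_2}(j)\varphi_{k_3}(j),\qquad c_K(\alpha)=\frac1{6K}\sum_{\mathbf p,\mathbf q,\mathbf r}\frac{\Theta_{\mathbf{pqr}}^2}{\omega_{\mathbf{pqr}}}.$$
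By symmetry,
$$\frac1{2K}\sum_{\mathbf p,\mathbf q,\mathbf r}\frac{\omega_{\mathbf p}\Theta_{\mathbf{pqr}}^2}{\omega_{\mathbf{pqr}}^2}=c_K. \tag{10}$$
For vectors $\xi_1,\dots,\xi_K$ we use the coordinates $\eta_{(p,k)}(\xi)=\sigma_p^{-1/2}\sum_j\varphi_k(j)\,e_p\cdot\xi_j$.

**Lemma 5.** $c_K(\alpha)=\gamma(\alpha)\log K+O(1)$.

**Proof.** The sum over $j$ in $\Theta$ has square $1/(2K)$ if one frequency is the sum of the other two, or if $k_1+k_2+k_3=2K$. Otherwise it vanishes. Triples of the second kind have $\omega_{\mathbf{pqr}}\ge c$ and contribute $O(1)$. Replacing each $\mu_k$ by $(\pi k/K)^2$ changes $1/\omega_{\mathbf{pqr}}$ by $O(1)$, hence $c_K$ by $O(1)$.

Triples of the first kind correspond, up to a global sign, to triples of nonzero integers with sum zero. So the coefficient of $\kappa_{pqr}^2/(\sigma_p\sigma_q\sigma_r)$ is
$$\frac1{24\pi^2}\sum_{k\in\mathbb Z^2,\ 0<|k|\le K}\Big(\frac{k_1^2}{\sigma_p}+\frac{k_2^2}{\sigma_q}+\frac{(k_1+k_2)^2}{\sigma_r}\Big)^{-1}+O(1).$$
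The quadratic form has determinant $d=(\sigma_p+\sigma_q+\sigma_r)/(\sigma_p\sigma_q\sigma_r)$. Comparison with an integral shows that the sum is $2\pi d^{-1/2}\log K+O(1)$. □

We will also use that each $(k_1,k_2)$ admits at most three $k_3$ with $\Theta\ne0$, and that
$$|\Theta_{\mathbf{pqr}}|\le CK^{-1/2},\qquad \omega_{\mathbf{pqr}}\ge c(k_1^2+k_2^2)/K^2. \tag{11}$$

### 5.3. Matching bounds on a grid

**Lemma 6.** *For every $\epsilon>0$ there is $\delta>0$ such that the following holds for large $K$ and $m\ge K^\epsilon$. Let $N_j^i$, $j\le K$, be independent Poisson variables with means $mw_j^i$, where $|w_j^i/\alpha^i-1|\le\delta$. Put $\xi_j=\sum_i\nu^i(N_j^i-mw_j^i)$, and let $\xi'$ be an arbitrarily coupled copy of $\xi$. Then any random vectors $y_0,\dots,y_K$ with $y_j-y_{j-1}=\xi_j+\xi_j'$ satisfy*
$$\frac1K\sum_{j=1}^{K-1}\mathbb E|y_j|^2+\epsilon\big(\mathbb E|y_0|^2+\mathbb E|y_K|^2\big)\ge(4\gamma(\alpha)-\epsilon)\log K.$$

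**Proof.** Write the left side as $A^2+\epsilon B^2$. Let $\eta=\eta(\xi)$, $\eta'=\eta(\xi')$, $s=\eta+\eta'$ and
$$F(\eta)=\frac1{6K}\sum\frac{\Theta_{\mathbf{pqr}}}{\omega_{\mathbf{pqr}}}\eta_{\mathbf p}\eta_{\mathbf q}\eta_{\mathbf r}.$$
As for every cubic form,
$$F(\eta)+F(\eta')=\tfrac12\big(\nabla F(\eta)+\nabla F(\eta')\big)\cdot s-\tfrac12F(s). \tag{12}$$
We estimate the expectation of each part.

*The left side.* Let $v^{ij}$ be the contribution to $\eta$ of one event counted by $N_j^i$. Its entries are $O(K^{-1/2})$. Additivity of third cumulants gives $\mathbb EF(\eta)=\sum_{i,j}mw_j^iF(v^{ij})$, which equals $mc_K$ when $w_j^i=\alpha^i$. By (11), $|F(v^{ij})|\le C(\log K)/K$. Therefore
$$\mathbb EF(\eta)\ge m(c_K-C\delta\log K).$$

*The gradient term.* Write $\partial_{\mathbf p}F=\eta^\top H\eta$ with $H$ symmetric and $\mathbf p=(p,k)$. Since $\operatorname{Cov}\eta\preceq(1+\delta)m$,
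$$\operatorname{Var}\partial_{\mathbf p}F\le2(1+\delta)^2m^2\operatorname{tr}H^2+\sum_{i,j}mw_j^i(v^{ij\top}Hv^{ij})^2.$$
By (11), $\operatorname{tr}H^2\le CK/k^3$ and $|v^{ij\top}Hv^{ij}|\le CK^{-1/2}/k$. Put $\Upsilon_{\mathbf p}=K\omega_{\mathbf p}\operatorname{Var}\partial_{\mathbf p}F$. These bounds and (10) give
$$\Upsilon_{(p,k)}\le Cm^2/k,\qquad \sum_{\mathbf p}\Upsilon_{\mathbf p}\le m^2\big((1+\delta)^2c_K+C\big).$$

Let $\hat y_j=y_j-(1-j/K)y_0-(j/K)y_K$. Then $e_p\cdot\hat y=\sum_ks_{(p,k)}\psi_k/\sqrt{\omega_{(p,k)}}$. Summation by parts on the affine term gives
$$\frac{s_{\mathbf p}}{\sqrt{K\omega_{\mathbf p}}}=K^{-1/2}\sum_j\psi_k(j)\,e_p\cdot y_j+O\Big(\frac{|y_0|+|y_K|}k\Big).$$
Because $\mathbb Es=0$, we may center $\nabla F$. Cauchy–Schwarz and $\sum k^{-3/2}<\infty$ now yield
$$|\mathbb E\,\nabla F(\eta)\cdot s|\le m\big((1+\delta)\sqrt{c_K}+C\big)A+CmB.$$
The same bound holds for $\eta'$.

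*The cubic remainder.* Put $s_p^t=\sum_ke^{-t\omega_{(p,k)}}s_{(p,k)}\varphi_k$. Then
$$F(s)=\frac1{6K}\sum_{p,q,r}\frac{\kappa_{pqr}}{\sqrt{\sigma_p\sigma_q\sigma_r}}\int_0^\infty\sum_js_p^t(j)s_q^t(j)s_r^t(j)\,dt.$$
Each $s_p^t$ solves a discrete heat equation. By the maximum principle it is bounded by $C\xi^*$, where $\xi^*=\max_j|\xi_j+\xi_j'|$. Moreover $\int_0^\infty|s_p^t|^2dt=\frac12\sum_j(e_p\cdot\hat y_j)^2$. Hence $|F(s)|\le C\xi^*K^{-1}\sum_j|\hat y_j|^2$.

Poisson tail bounds and $m\ge K^\epsilon$ show that $\mathbb E[K^2(\xi^*)^3;\xi^*>m^{3/4}]\to0$. Since $|\hat y_j|\le2K\xi^*$, we obtain
$$\mathbb E|F(s)|\le Cm^{3/4}(A^2+B^2)+1.$$

Suppose that $A^2+\epsilon B^2<(4\gamma-\epsilon)\log K$, so that $\gamma>\epsilon/4$. Take expectations in (12) and divide by $m\log K$. By Lemma 5,
$$2\gamma-C\delta\le(1+\delta)\sqrt{\gamma(4\gamma-\epsilon)}+o(1).$$
This is false for small $\delta$ and large $K$. □

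For the converse, let $E$ be the space of arrays $(z_j^i)_{i\le I,j\le K}$ with $\sum_jz_j^i=0$ for each $i$. Put
$$|z|_w^2=\sum_{i,j}\frac{(z_j^i)^2}{w_j^i},\qquad [z]^2=\frac1K\sum_{j}\Big|\sum_i\nu^i\sum_{l\le j}z_l^i\Big|^2.$$

**Lemma 7.** *Fix $K$. Let $(N_j^i)_{j\le K}$, $i\le I$, be independent multinomial vectors with means $mw_j^i$, where $m\ge1$ and $w$ lies in a fixed compact set of positive arrays. Let $Z$ have density proportional to $e^{-|z|_w^2/2}$ on $E$. There is a coupling for which $R=N-mw-\sqrt mZ$ satisfies $\|R\|_2\le C_K$. If $m$ is large enough and $\max|w_j^i-\alpha^i|$ is small enough, depending on $K$, then also*
$$(\mathbb E[R]^2)^{1/2}\le\sqrt{c_K(\alpha)}+C,$$
*with $C$ independent of $K$.*

**Proof.** We first choose a homogeneous quadratic map $Q:E\to E$ with
$$\langle z,Q(z)\rangle_w=\sum_{i,j}\frac{(z_j^i)^3}{6(w_j^i)^2}. \tag{13}$$
Suppose that $w_j^i=\alpha^i$. The forms $\eta_{\mathbf p}$, evaluated at $\xi_j=\sum_i\nu^iz_j^i$, are then orthonormal coordinates, and $[z]^2=K^{-1}\sum\eta_{\mathbf p}^2/\omega_{\mathbf p}$. Complete them to an orthonormal coordinate system on $E$. The right side of (13) is $\frac16\sum\Theta_{\mathbf{pqr}}\eta_{\mathbf p}\eta_{\mathbf q}\eta_{\mathbf r}$ plus monomials containing an added coordinate. Assign each such monomial to the component of $Q$ along one of its added coordinates. This does not affect $[Q]$. For the other components take
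$$Q_{\mathbf p}=\frac12\sum_{\mathbf q,\mathbf r}\frac{\omega_{\mathbf p}}{\omega_{\mathbf{pqr}}}\Theta_{\mathbf{pqr}}\eta_{\mathbf q}\eta_{\mathbf r}.$$
Then (13) holds, and by (10) the seminorm $[Q(Z)-\mathbb EQ(Z)]$ has second moment $c_K$. For general $w$, add to $Q$ one third of the $w$-gradient of the defect in (13). This changes its coefficients by $O_K(\max|w_j^i-\alpha^i|)$.

For bounded $m$ any coupling will do, so let $m$ be large. Write $\epsilon_m$ for quantities of size $O_K(m^{-1}\log^Cm)$. By Stirling's formula, at lattice points with $|y|\le\log m$, the probability $\mathbb P(N=mw+\sqrt my)$ is proportional to
$$\exp\Big(-\frac{|y|_w^2}2+\frac1{\sqrt m}\sum_{i,j}\Big(\frac{(y_j^i)^3}{6(w_j^i)^2}-\frac{y_j^i}{2w_j^i}\Big)+\epsilon_m\Big). \tag{14}$$
Choose $q_0\in E$ so that $\langle y,q_0\rangle_w-\operatorname{div}Q(y)=-\sum y_j^i/(2w_j^i)$ on $E$. Put $\phi(z)=z+m^{-1/2}(Q(z)+q_0)$ for $|z|\le3\log m$. Cut off the perturbation smoothly beyond this ball, keeping its derivative below $\frac12$. By change of variables and (13), the density of $\phi(Z)$ also has the form (14) for $|y|\le2\log m$.

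Let $\pi(z)$ be obtained from $mw+\sqrt m\phi(z)$ by rounding each channel's partial sums to the nearest integers. The rounding cells are centrally symmetric, so linear terms cancel when the density is integrated over a cell. Both $N$ and $\pi(Z)$ fall outside the region $|y|\le\log m$ with probability smaller than every power of $m$. Inside it, their point probabilities therefore have ratio $1+\epsilon_m$.

Condition $N$ on this region, at an $L^2$ cost $o(1)$. Draw $Z'$ from the Gaussian law conditioned on $\pi(Z')=N$. The chi-square divergence of the law of $Z'$ from that of $Z$ is $O(\epsilon_m^2)$, and it dominates the relative entropy. Talagrand's inequality gives a coupling with $\|Z'-Z\|_2=O(\epsilon_m)$. Hence, in $L^2$,
$$R=Q(Z)+q_0+(\text{rounding error})+o(1).$$
The rounding error has seminorm at most $\frac12\sum_i|\nu^i|$. Since $\mathbb ER=0$, we may center every term, and the claims follow. □

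### 5.4. The optimal pair

**Theorem 8.** *Under Assumption A, as $n=\min(V,1/\tau)\to\infty$, with $\tau=0$ allowed,*
$$\mathcal E(V,\tau,\infty)=(\Gamma+o(1))\log n.$$

**Proof.** *Lower bound.* It suffices to consider pairs with $\|S\|^2\le(4\Gamma+1)\log n$. By Lemma 4 and (4), there are copies $L^{(1)},L^{(2)}$ of $L$ with
$$L^{(1)}+L^{(2)}=S-\mathcal JS+O(1).$$
Fix $\epsilon\in(0,1)$. Put $K=\lfloor n^{1-\epsilon}\rfloor$, $\ell=1/\log n$ and $m=V\ell/K$, so that $m\ge K^\epsilon$ for large $n$. For $u\in[0,T-\ell]$, let
$$t_j=u+j\ell/K,\qquad y_j=(L^{(1)}+L^{(2)})(t_j)+\mathcal JS(u).$$
Then $\|y_j-S(t_j)\|_2\le C+C\sqrt\ell\,\|S\|\le C$.

Since $\tau=o(\ell/K)$, the counts between successive $t_j$ have means $m\,a^i(x(u))(1+o(1))$. Apply Lemma 6 with $\alpha=a(x(u))$ and integrate over $u$:
$$(1+\epsilon)(1+2\epsilon)\|S\|^2+C_\epsilon\ge(4\Gamma-\epsilon T-o(1))\log K.$$
Let $n\to\infty$ and then $\epsilon\to0$.

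*Upper bound.* Put $t'=\lfloor nt\rfloor/n$. Replacing $\underline t$ by $t'$ changes $L$ by $O(1)$, because either $t'=\underline t$ or $|t'-\underline t|\le1/V$. We couple $L$ with $W(t)=\sum_i\nu^iW^i(\Lambda_0^i(t'))$, where the $W^i$ are independent Brownian motions.

Fix $K$, and use nested time blocks of lengths $K^l/n$ for $0\le l\le\lfloor\log_Kn\rfloor$. On each of the $O_K(1)$ largest blocks covering $[0,T]$, couple the Poisson and Brownian increments by quantiles. By (6), the errors are $O(1)$.

Now descend through the levels, treating blocks of one level conditionally independently. For a block $B$ put $m=V|B|/K\ge1$. Given its totals $N^i$, the counts in its $K$ sub-blocks are multinomial. If $|N^i/\mathbb EN^i-1|\le\frac12m^{-1/4}$ for all $i$, apply Lemma 7 and take
$$\sqrt m\,(\mathbb EN^i/N^i)^{1/2}Z^i$$
as the increments of the $i$th Brownian bridge. These have the correct law whatever the totals are. The rescaling adds an error whose squared seminorm has expectation at most
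$$CmK\sum_i\operatorname{Var}(N^i)/(\mathbb EN^i)^2\le C.$$
For other totals, couple independently. Their contribution is $O_K(1)$ and tends to zero as $m\to\infty$.

Up to the top-level error, $L-W=\sum_Bf_B$. Here $f_B$ vanishes outside $B$. It is obtained by interpolating each channel's bridge error linearly in its clock $\Lambda_0^i$, multiplying by $\nu^i$, summing, and evaluating at $t'$. Each $f_B$ has mean zero given the coarser levels, so the $f_B$ are mutually uncorrelated. Also $\mathbb E|f_B(t)|^2\le C_K$.

At all but $O_K(1)$ levels, $m$ is large and the rates are nearly constant on each block. Lemmas 5 and 7, with convexity for the interpolation, then give
$$\int_B\mathbb E|f_B|^2dt\le\int_B\Big(\sqrt{\gamma(a(x(t)))\log K}+C\Big)^2dt.$$
Summing over blocks and levels,
$$\|L-W\|^2\le\big(\Gamma+C/\sqrt{\log K}+o(1)\big)\log n. \tag{15}$$
Since $\mathcal J'$ has a bounded kernel and the $f_B$ are uncorrelated,
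$$\Big\|\mathcal J'\sum_Bf_B\Big\|^2\le C_K\sum_B|B|^2=O_K(1).$$

Put $\mathcal W=(1+\mathcal J')W$. By Lemma 4 and (4), $\|\bar X-\mathcal W\|^2$ also obeys the bound (15). The law of $\mathcal W$ is symmetric. Draw $X^{(1)}$ from the conditional law of $X$ at $\mathcal W$, and $X^{(2)}$ from the same conditional law at $-\mathcal W$. Then $\|S\|\le2\|\bar X-\mathcal W\|$. Let $n\to\infty$ and then $K\to\infty$. □

**Corollary 1.** *Suppose Assumption A holds, $\Gamma>0$, and $\tau>0$ is sufficiently small. As $V\to\infty$, the lower and upper limits of $\mathcal E(V,\tau,h)$ both lie between constant multiples of*
$$\begin{cases}1/\tau,&h=0,\\ h^{-1/2}+\log(1/\tau),&h\ge6\tau.\end{cases}$$
*The constants are positive and independent of $\tau$ and $h$.*

**Proof.** The upper bounds follow from Theorem 2 and monotonicity in $h$. The lower bounds follow from Theorems 3 and 8. When $h^{-1/2}<n_0$, Theorem 8 alone suffices. □

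## 6. Example: gene expression

The gene expression system of [1, Section 5.1] has jumps $(\pm1,0)$ and $(0,\pm1)$. Its rates are $a^1=k_r$, $a^2=\gamma_rx_1$, $a^3=k_px_1$ and $a^4=\gamma_px_2$, with positive parts taken at negative states. They grow linearly and stay positive along the fluid path from $x_0=(1,\frac12)$, so Assumption A holds. Both moment tensors are diagonal, and (2) becomes
$$\Gamma=\frac1{12\sqrt3\,\pi}\int_0^T\Big[\Big(\frac{a^1-a^2}{a^1+a^2}\Big)^2+\Big(\frac{a^3-a^4}{a^3+a^4}\Big)^2\Big](x(t))\,dt.$$
Each species contributes the squared ratio of its net flux to its total flux. With the parameters of [1] we have $a^1\ne a^2$ initially, so $0<\Gamma<0.031\,T$ and Corollary 1 applies.

In general, $\Gamma=0$ exactly when $\sum_ia^i(x(t))(\nu^i)^{\otimes3}$ vanishes on $[0,T]$. This happens, for example, at a detailed-balanced equilibrium. In that case Theorem 8 gives only $o(\log n)$.

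## 7. Conclusions

Under Assumption A, the least pathwise error of an antithetic pair is $(\Gamma+o(1))\log\min(V,1/\tau)$, for exact and tau-leaped networks alike. For $\Gamma>0$ and $V\to\infty$ at a fixed small step, the stepwise pair of [1] has the best order possible without look-ahead. In the same regime, six steps of look-ahead reduce the error from order $1/\tau$ to order $\tau^{-1/2}$. A look-ahead time of order $1/\log^2(1/\tau)$ is necessary and sufficient to reach the logarithmic order.

Our constructions use the rate functions, and we make no claim about their running time. The optimal order for one to five steps of look-ahead remains open, as does a matching upper bound for limited look-ahead at finite volume.
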